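\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Bpi}{\mathcal{B}_\pi}
\newcommand{\Ppi}{\mathcal{P}_\pi}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\Fset}{\mathcal{F}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Vset}{\mathcal{V}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\Rhat}{\hat{\mathcal{R}}_n}
\newcommand{\Rbar}{\bar{\mathcal{R}}_n}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{Optimistic Rates for Black-box Off-policy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

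\begin{document}
\maketitle

\begin{abstract}
Black-box off-policy estimation reweights logged transitions so that they look stationary under a target policy, as judged by a kernel discrepancy. Mousavi, Li, Liu and Zhou \cite{mousavi20} bounded the excess loss of such weights by the Rademacher complexity of the weight model. In this work, we show that this first-order dependence can be avoided with no additional assumption. We give an estimator whose excess loss is of order $\mathcal E\sqrt{\Lambda}+\mathcal E^2+\sqrt{B/n}$. Here $\mathcal E$ is an entropy integral of the model, $B$ bounds the model, $n$ is the sample size, and $\Lambda$ is the loss of the best weights in the model under the kernel and its square. When the model fits well, its complexity therefore enters \emph{squared}. The bound holds for arbitrary logged state-action pairs and for misspecified models, without discounting, mixing or completeness. We prove that each of the three terms is necessary, and that no estimator whose output lies in the model can attain this rate.
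\end{abstract}

\section{Introduction}

The long-run reward of a policy often has to be estimated from transitions that were logged for some other purpose. Reweighting whole trajectories is too noisy when the horizon is long. A better approach is to reweight single transitions, so that the weighted sample resembles the stationary distribution of the target policy \cite{liu18}.

Mousavi et al.\ \cite{mousavi20} showed how to do this without knowing the logging mechanism. Their loss is the maximum mean discrepancy (MMD) between the weighted sample and its image after one step of the target policy, and they minimize its empirical version over a model $\Wset$ of weight functions. Their main finite-sample result, Theorem~4.2, bounds the excess loss by a multiple of the Rademacher complexity of $\Wset$, plus a term of order $n^{-1/2}$. This guarantee has two weaknesses:
\begin{itemize}
\item It charges the full complexity of the model. A model with $p$ parameters typically costs $\sqrt{p/n}$, although the loss of any one weight function can be estimated to accuracy $n^{-1/2}$.
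\item It does not improve when the model is good. The excess loss is bounded in the same way whether or not $\Wset$ contains nearly stationary weights.
\end{itemize}

In this paper, we remove both weaknesses. We make three contributions:
\begin{itemize}
\item We give an estimator that \emph{tilts} members of $\Wset$ by the current discriminator. Tilting nearly stationary weights creates a margin proportional to the squared temporal differences of the discriminator, and this margin absorbs the first-order estimation error.
\item We prove an oracle inequality with leading constant one and remainder of order $\mathcal E\sqrt\Lambda+\mathcal E^2+\sqrt{B/n}$ (Theorem~\ref{thm:main}). For a well-fitting model with $p$ parameters, $\sqrt{p/n}$ becomes $p/n+n^{-1/2}$. The theorem contains the bound of \cite{mousavi20} as a special case, up to an absolute constant, and it does not need i.i.d.\ state-action pairs.
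\item We show that this rate is minimax optimal over models of a given complexity. We also show that every estimator returning a member of $\Wset$ can be forced to have first-order loss, even if $\Wset$ is convex and correctly specified (Theorem~\ref{thm:lower}).
\end{itemize}
We first review related work and fix the setting. We then describe the estimator, state its guarantees, and give examples. Proofs are in the appendices.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\Delta([n])$ for the probability vectors on $[n]$. The symbol $\norm{\cdot}$ is the Euclidean or Hilbert norm, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Related works}

Stationary ratios are usually learned by making a flow residual small against a class of discriminators \cite{liu18,mousavi20,uehara20,zhang20}. The analysis closest to ours, besides \cite{mousavi20}, is that of Uehara et al.\ \cite{uehara21}. Under realizability alone, their bounds are linear in the Rademacher complexity of a class of products of weights and discriminators. Their faster rates require completeness. Projected balancing weights \cite{wang23} instead rely on a regression model for next-step expectations.

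Several recent works avoid completeness. Van der Laan and Kallus \cite{fore26} estimate the ratio over a convex class of bounded log-ratios, using a contraction in Kullback--Leibler divergence. They also give a product-form bound for a doubly robust value estimate. Estimated ratios are used to stabilize value fitting in \cite{wfqe25} and model selection in \cite{tournament26}, where ratio error is measured in Hellinger distance, as it is here. For finite horizons, Li and Jiang \cite{qmmr26} obtain a dimension-free bound in terms of the realized weights and matching losses, by choosing weights that do not depend on later noise. We use the same principle. None of these results is an oracle inequality for the MMD loss, and we know of no earlier such inequality, for a general model, that is better than first order in its complexity.

Our ingredients have known origins. Bounds that improve with the best achievable loss are called optimistic rates, and are familiar for smooth losses \cite{srebro10}. Our loss is a norm, so the curvature must come from elsewhere. We take it from the classical Dirichlet-form identity for stationary chains, which is closely related to the stability of on-policy temporal-difference learning \cite{tsitsiklis97}. We combine it with variance penalization \cite{maurer09}, offset Rademacher processes \cite{liang15}, and the online-gradient form of Blackwell approachability \cite{zinkevich03,abernethy11}.

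\section{Problem Setting}

Consider a Markov decision process with state-action space $\Xset$ and a target policy $\pi$. Let $P_\pi(\cdot|x)$ be the law of the next state-action pair, and let $\Ppi f(x)=\int f(x')P_\pi(dx'|x)$. For a distribution $d$, let $\Bpi d$ be the law of the next pair when $x\sim d$. A stationary distribution $d_\pi$ satisfies $\Bpi d_\pi=d_\pi$.

The data are $n\ge6$ transitions $(s_i,a_i,r_i,s_i')$. We put $x_i=(s_i,a_i)$, draw $a_i'\sim\pi(\cdot|s_i')$, and put $x_i'=(s_i',a_i')$. Our only sampling assumption is that, \emph{given $x_1,\dots,x_n$, the $x_i'$ are independent with laws $P_\pi(\cdot|x_i)$}. Unless we say otherwise, the $x_i$ are arbitrary and fixed. This includes the i.i.d.\ setting of \cite[Theorem~4.2]{mousavi20}, by conditioning.

Let $k$ be a measurable positive definite kernel, scaled so that $k(x,x)\le1$. Let $\Hset$ be its reproducing kernel Hilbert space (RKHS), assumed separable, with unit ball $\Fset$ and feature map $\phi(x)=k(x,\cdot)$. The MMD is $\D_k(d\,\|\,d')=\sup_{f\in\Fset}(\E_df-\E_{d'}f)$. It is not squared, in agreement with the proof of \cite[Theorem~4.2]{mousavi20}. Weights $w\in\Delta([n])$ define $d_w=\sum_iw_i\delta_{x_i}$, and their loss is
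\[
\ell_k(w):=\D_k(d_w\,\|\,\Bpi d_w)=\Big\|\sum_iw_i\big(\phi(x_i)-\Ppi\phi(x_i)\big)\Big\|\le2 .
\]
The empirical loss is $\hat\ell_k(w):=\|\sum_iw_iz_i\|$, where $z_i=\phi(x_i)-\phi(x_i')$. The pointwise square $k^2$ is also a kernel, and we set
\[
\Lambda(w):=\ell_k(w)+\ell_{k^2}(w)\le4 .
\]

The model $\Wset$ is any class of measurable functions $W:\Xset\to[0,B]$, with $B\ge1$. Call $W$ \emph{admissible} if its sample mean $\bar W=\frac1n\sum_iW(x_i)$ lies in $[1/4,4]$. Let $\Vset\subset\Rset^n$ be the closure of the set of vectors $(W(x_i)/\bar W)_{i\le n}$ with $W$ admissible. Every $V\in\Vset$ satisfies
\begin{equation}\label{eq:V}
0\le V_i\le4B,\qquad\sum_iV_i=n .
\end{equation}
The \emph{oracle weights} $w_*$ minimize $\ell_k$ over $\{V/n:V\in\Vset\}$. The probability weights $w_i=W(x_i)/n$ of \cite{mousavi20} are the case $\bar W=1$. For i.i.d.\ data, that paper shows that the empirical minimizer $\tilde w$ satisfies, with probability $1-\delta$,
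\begin{equation}\label{eq:old}
\ell_k(\tilde w)-\ell_k(w_*)\le16B\,\E\Rhat+\frac{16B^2+B^2\sqrt{8\log(1/\delta)}}{\sqrt n},
\qquad
\Rhat:=\E_\sigma\sup_{W\in\Wset}\frac1n\sum_i\sigma_iW(x_i).
\end{equation}

\section{Tilted black-box estimation}

Our estimator rests on one identity. For $f\in\Fset$, write $\partial f(x,x')=f(x)-f(x')$. Given a tilt $\lambda\in(0,1/2]$ and $\theta\in[0,1]$, define
\begin{equation}\label{eq:psi}
\psi_{f,\theta}:=(1-\lambda f(x))\,\partial f+\theta\lambda(\partial f)^2
=\partial f\cdot\Big(1-\lambda\big((1-\theta)f(x)+\theta f(x')\big)\Big).
\end{equation}
Since $|f|\le1$, we have
\begin{equation}\label{eq:identity}
|\psi_{f,\theta}|\le\tfrac32|\partial f|\le3,
\qquad\qquad
\psi_{f,1/2}=\partial\big(f-\tfrac\lambda2f^2\big).
\end{equation}
Under a stationary distribution, $\psi_{f,1/2}$ therefore has mean zero. So the tilted residual $(1-\lambda f(x))\partial f$ has the \emph{negative} mean $-\lambda v/2$, where $v=\E(\partial f)^2$.

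The following informal calculation shows why this helps. Searching a model of complexity $\mathcal E$ for weights with a small residual in the single direction $f$ incurs an error of about $\mathcal E\sqrt v$. After subtracting the margin, at most $\mathcal E^2/(2\lambda)$ remains. We can thus answer any one discriminator with second-order accuracy. An online procedure then combines these answers on fresh data.

\subsection{Tilted estimator}\label{sec:est}

Let $i_1,\dots,i_n$ be a uniformly random ordering of $[n]$, and let $m=\lfloor n/3\rfloor$. The first $m$ transitions form a pilot sample. Starting from $f_{m+1}=0$, compute for $t=m+1,\dots,2m$:
\begin{align}
V^t&\in\operatorname*{arg\,min}_{V\in\Vset}\ \sum_{l=1}^mV_{i_l}\,\psi_{f_t,1/4}(x_{i_l},x_{i_l}'),\label{eq:response}\\
v_t&=V^t_{i_t}\,\big(1-\lambda f_t(x_{i_t})\big),\label{eq:weight}\\
f_{t+1}&=\Pi_\Fset\big(f_t+v_tz_{i_t}/\sqrt{Bn}\big).\label{eq:update}
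\end{align}
Here $\Pi_\Fset$ is the projection onto $\Fset$, and ties are broken by a fixed measurable rule. Let $S=\sum_tv_t$. The output $\hat w^\lambda$ gives weight $v_t/S$ to $i_t$ for $m<t\le2m$, and weight zero to the other points. The last third of the data is left unused so that the unprocessed points always remain representative.

The tilt can be chosen from the data. Run the procedure for $\lambda=2^{-j}$, $1\le j\le\lceil\log_2n\rceil$. Among the runs with $S\ge m/4$, let $\hat w$ be an output with the smallest empirical loss $\hat\ell_k$. Whenever one of these rules is undefined (for instance, if $S=0$), we return uniform weights.

\begin{remark}
One run uses $O(n^2)$ kernel evaluations and $m$ linear minimizations over $\Vset$. It uses neither the rewards nor the complexity of $\Wset$. Appendix~\ref{app:code} gives pseudo-code.
\end{remark}

\subsection{Theoretical Analysis}

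\paragraph{Generalization.}
Let $N(r)$ be the smallest number of closed $\ell_\infty$ balls of radius $r$ in $\Rset^n$ that cover $\{(\sqrt{W(x_i)})_{i\le n}:W\in\Wset\}$. Define
\[
\En:=\inf_{\alpha>0}\Big\{\alpha+\frac1{\sqrt n}\int_\alpha^\infty\sqrt{\log N(r)}\,dr\Big\},
\qquad
\zeta(\delta):=\sqrt{\frac{B\log(2/\delta)}n}.
\]
Thus $\En$ is Dudley's entropy integral for the square roots of the weights. We can also compete with weights $u\in\Delta([n])$ outside the model, at a price given by the squared Hellinger distance
\[
H(u)^2:=\min_{V\in\Vset}\sum_i\big(\sqrt{u_i}-\sqrt{V_i/n}\big)^2 .
\]
Note that $H(w_*)=0$.

\begin{thm}\label{thm:main}
Suppose $\Vset$ is nonempty, and let $\delta\in(0,1)$.

(a) For each $\lambda\in(0,1/2]$, with probability at least $1-\delta$, all $u\in\Delta([n])$ satisfy
\begin{equation}\label{eq:main}
\ell_k(\hat w^\lambda)-\ell_k(u)\le C\left(\lambda\Lambda(u)+\frac{H(u)^2}\lambda+\min\Big\{\frac{\En^2}\lambda,\ \Rhat+\frac B{\sqrt n}\Big\}+\zeta(\delta)\right).
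\end{equation}

(b) With probability at least $1-\delta$, the data-driven weights satisfy
\[
\ell_k(\hat w)-\ell_k(w_*)\le C\left(\min\Big\{\En\sqrt{\Lambda(w_*)}+\En^2,\ \Rhat+\frac B{\sqrt n}\Big\}+\zeta\Big(\frac\delta{\lceil\log_2n\rceil}\Big)\right).
\]
\end{thm}

With $u=w_*$ and the best $\lambda$, part (a) gives the bound in (b) with $\zeta(\delta)$ as the last term. Adaptation therefore costs only an iterated logarithm. With $\lambda=1/n$, part (a) recovers the bound \eqref{eq:old} up to an absolute constant, because $\Rhat\le\E\Rhat+CB\sqrt{\log(2/\delta)/n}$ with probability $1-\delta$ for i.i.d.\ data, by bounded differences.

\begin{remark}\label{rem:rad}
Let $\Rbar$ be the largest empirical Rademacher complexity of $\{\sqrt W:W\in\Wset\}$ on any $n$ points. Then $\En\le C\Rbar\log^2n+\sqrt{B/n}$; see Appendix~\ref{app:rad}. In this sense $\En^2$ is a squared Rademacher complexity.
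\end{remark}

For i.i.d.\ data the comparator can be a population distribution. Write $L_k(d)=\D_k(d\,\|\,\Bpi d)$.

\begin{cor}\label{cor:iid}
Let the $x_i$ be i.i.d.\ from $\mu$, and let $d$ be a distribution with density $F\le B$ with respect to $\mu$. Each of the following holds with probability at least $1-\delta$.

(a) If $F\in\Wset$, then
$\ell_k(\hat w^\lambda)\le L_k(d)+C\big(\lambda L_k(d)+\lambda L_{k^2}(d)+\En^2/\lambda+\zeta(\delta)\big)$.

(b) If $d$ is stationary, then
$\ell_k(\hat w^{1/2})\le C\big(\inf_{W\in\Wset}\E_\mu(\sqrt W-\sqrt F)^2+\En^2+\zeta(\delta)\big)$.
\end{cor}

In part (b), the distance from the model to the true ratio also enters squared.

\paragraph{Optimality.}
Let $\mathfrak P(B,\epsilon,L)$ be the set of i.i.d.\ problems in which $\Wset$ is bounded by $B$, $\En\le\epsilon$ on every sample, and some $F\in\Wset$ is the $\mu$-density of a distribution $d$ with $L_k(d)=0$ and $L_{k^2}(d)\le L$. An estimator may use $k$, $\Wset$, $\mu$, $\pi$ and the data, and may return any $w\in\Delta([n])$.

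\begin{thm}\label{thm:lower}
Let $2\le B\le n$, $\epsilon\in(0,1]$ and $L\in[0,1]$.

(a) The minimax loss satisfies
\[
c\Big(\epsilon\sqrt L+\epsilon^2+\sqrt{B/n}\Big)\le\inf_{w}\ \sup_{\mathfrak P(B,\epsilon,L)}\E\,\ell_k(w)\le C\Big(\epsilon\sqrt L+\epsilon^2+\sqrt{B/n}\Big).
\]

(b) There is a family of problems in $\mathfrak P(2,\epsilon,0)$, sharing one convex model $\Wset$ that contains the true stationary ratio, with the following property. Every estimator that returns $w_i\propto W(x_i)$ for some data-dependent $W\in\Wset$ has $\E\,\ell_k(w)\ge\epsilon/100-2/\sqrt n$ on some problem in the family.
\end{thm}

Part (a) shows that the squared kernel cannot be dropped from $\Lambda$. Part (b) shows that no new analysis of the empirical minimizer could yield Theorem~\ref{thm:main}. For $\epsilon=n^{-1/4}$, that estimator has loss $\Omega(n^{-1/4})$ on the family, while $\hat w^{1/2}$ has loss $O(n^{-1/2})$.

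\section{Examples}

We illustrate the bounds with $B$ and $\delta$ held fixed and the best tilt.

\paragraph{Parametric models.}
If $\log N(r)\le p\log(A/r)$ for $r\le\sqrt B$, with $A$ fixed, then $\En=O(\sqrt{p/n})$. The excess loss is $O(\sqrt{p\Lambda(w_*)/n}+p/n+n^{-1/2})$, where \eqref{eq:old} gives $O(\sqrt{p/n})$. For instance, if $p\le\sqrt n$ and $\Lambda(w_*)=O(1/p)$, the model costs no more than a single weight function, even though it may be misspecified.

\paragraph{Nonparametric models.}
If $\log N(r)=O(r^{-q})$ with $q>2$, then $\En=O(n^{-1/q})$. The excess loss is $O(n^{-1/q}\sqrt{\Lambda(w_*)}+n^{-2/q}+n^{-1/2})$, where \eqref{eq:old} gives $O(n^{-1/q})$.

\paragraph{Laplace and tabular kernels.}
If $2k-k^2$ is positive definite, then $\ell_{k^2}\le\sqrt2\,\ell_k$, so $\Lambda(w_*)$ can be replaced by the oracle loss $\ell_k(w_*)$ itself. This holds for $k(x,y)=\one{x=y}$. It also holds for $e^{-\gamma\|x-y\|}$ on $\Rset^p$, because its Fourier transform is a multiple of $\gamma(\gamma^2+\|\omega\|^2)^{-(p+1)/2}$, which at most doubles when $\gamma$ doubles.

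\paragraph{Average rewards.}
Suppose a reward function $R$ with long-run average $\rho_\pi$ has a differential value function $Q\in\Hset$, meaning $R-\rho_\pi=Q-\Ppi Q$. Then $|\sum_iw_iR(x_i)-\rho_\pi|\le\norm Q\ell_k(w)$; compare \cite{liu18,uehara20}. One vector of nonnegative weights thus serves all such rewards at once.

\section{Conclusions}

We showed that the complexity of the weight model is a second-order cost in black-box estimation whenever the model contains nearly stationary weights, and we determined how the cost grows as the fit deteriorates. Reaching this rate requires weights outside the model. Our results are theoretical, and the constants are not optimized. The lower bounds concern the worst model of a given complexity, so particular models may allow faster rates. Like \eqref{eq:old}, our theorem does not cover consecutive transitions of one trajectory, which we leave for future work.

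\appendix

\section{Proof of Theorem~\ref{thm:main}}

We use two published concentration inequalities.
\begin{itemize}
\item \emph{Bernstein's inequality in Hilbert space}, a consequence of \cite[Theorem~3.4]{pinelis94}. If martingale differences $X_t$ in a separable Hilbert space satisfy $\|X_t\|\le a$ and $\sum_t\E[\|X_t\|^2\mid\text{past}]\le b^2$ almost surely, then
$\Pr(\|\sum_tX_t\|\ge y)\le2\exp\big(-y^2/(2b^2+2ay/3)\big)$.
\item \emph{The functional Hoeffding inequality} \cite[Theorem~3.26]{wainwright19}. Let $Z=\sup_h\frac1n\sum_ih_i(Y_i)$ with independent $Y_i$, where $h_i$ takes values in an interval of length $b_{i,h}$. If $\frac1n\sum_ib_{i,h}^2\le b^2$ for every $h$, then $\Pr(Z\ge\E Z+y)\le\exp(-ny^2/(4b^2))$.
\end{itemize}

For $I\subseteq[n]$, $V\in\Vset$ and a function $g(x,x')$, define
\[
\hat A_I[Vg]=\frac1{|I|}\sum_{i\in I}V_i\,g(x_i,x_i'),
\qquad
A_I[Vg]=\frac1{|I|}\sum_{i\in I}V_i\int g(x_i,x')P_\pi(dx'|x_i),
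\qquad A=A_{[n]} .
\]
Let $I_0=\{i_1,\dots,i_m\}$ be the pilot. For $m<t\le2m$, let $I_t=\{i_t,\dots,i_n\}$, so that $|I_t|\ge n/3$. Since $n\ge6$, we have $m\ge n/4$. Write $\zeta=\zeta(\delta)$ and
\[
\Gamma=C_0\Big(\min\big\{\En^2/\lambda,\ \Rhat+B/\sqrt n\big\}+\zeta\Big),
\]
where $C_0\ge1$ is the absolute constant of Lemma~\ref{lem:transfer} below. We work on the event of that lemma. Because $\ell_k\le2$, we may assume $\zeta\le1$.

\paragraph{The residual of one step.}
Fix $t$ and write $f=f_t$. For any $V\in\Vset$, Lemma~\ref{lem:transfer} and \eqref{eq:response} give
\begin{align*}
A_{I_t}[V^t\psi_{f,0}]
&\le A[V^t\psi_{f,1/8}]+\Gamma
\le\hat A_{I_0}[V^t\psi_{f,1/4}]+2\Gamma\\
&\le\hat A_{I_0}[V\psi_{f,1/4}]+2\Gamma
\le A[V\psi_{f,3/8}]+3\Gamma .
\end{align*}
For numbers $a,b\ge0$ with $a+b>0$, \eqref{eq:psi} and \eqref{eq:identity} give the pointwise bound
\begin{align*}
a\psi_{f,3/8}-b\psi_{f,1/2}
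&=(a-b)\psi_{f,7/16}-\tfrac\lambda{16}(a+b)(\partial f)^2\\
&\le\tfrac32|a-b|\,|\partial f|-\tfrac\lambda{16}(a+b)(\partial f)^2
\le\frac{9(a-b)^2}{\lambda(a+b)}
\le\frac{18}\lambda\big(\sqrt a-\sqrt b\big)^2 .
\end{align*}
The resulting bound is trivial for $a=b=0$. Apply it with $a=V_i/n$ and $b=u_i$, where $V$ attains $H(u)$. Integrate over $x'$ and sum over $i$. By \eqref{eq:identity},
\[
A[V\psi_{f,3/8}]\le\sum_iu_i(f-\Ppi f)(x_i)-\frac\lambda2\sum_iu_i\big(f^2-\Ppi(f^2)\big)(x_i)+\frac{18H(u)^2}\lambda .
\]
Since $f(x)^2=\langle f\otimes f,\phi(x)\otimes\phi(x)\rangle$, the function $-f^2$ lies in the unit ball of the RKHS of $k^2$. Hence, for every $t$ and $u$,
\begin{equation}\label{eq:drift}
A_{I_t}[V^t\psi_{f_t,0}]\le U:=\ell_k(u)+\frac\lambda2\ell_{k^2}(u)+\frac{18H(u)^2}\lambda+3\Gamma .
\end{equation}

\paragraph{Three martingales.}
Let $\E_t$ denote expectation given $(i_l,x'_{i_l})_{l<t}$. This information determines $f_t$, $V^t$ and $I_t$. Given it, $i_t$ is uniform on $I_t$, and $x'_{i_t}$ is a fresh draw from $P_\pi(\cdot|x_{i_t})$. Therefore
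\begin{equation}\label{eq:means}
\E_t\big[v_t\langle f_t,z_{i_t}\rangle\big]=A_{I_t}[V^t\psi_{f_t,0}],
\qquad
\E_tv_t\ge(1-\lambda)A_{I_t}[V^t]\ge1-\tfrac98\lambda-\Gamma,
\end{equation}
where the last inequality holds on the event of Lemma~\ref{lem:transfer}. By \eqref{eq:V}, we always have $0\le v_t\le6B$ and $\E_tv_t\le\frac32n/|I_t|\le\frac92$. It follows that $\E_tv_t^2\le27B$. Each of
\[
v_t-\E_tv_t,
\qquad
v_t\langle f_t,z_{i_t}\rangle-\E_t\big[v_t\langle f_t,z_{i_t}\rangle\big],
\qquad
v_t\big(\phi(x'_{i_t})-\Ppi\phi(x_{i_t})\big)
\]
is thus a martingale difference with norm at most $24B$ and conditional second moment at most $108B$. By Bernstein's inequality, with probability at least $1-\delta/2$ all three sums have norm at most $Cn(\zeta+\zeta^2)\le Cm\zeta$. Together with \eqref{eq:drift} and \eqref{eq:means}, this yields
\begin{equation}\label{eq:three}
S\ge m\big(1-\tfrac98\lambda-C\Gamma\big),
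\qquad
\sum_tv_t\langle f_t,z_{i_t}\rangle\le m(U+C\zeta),
\qquad
S\,\big|\ell_k(\hat w^\lambda)-\hat\ell_k(\hat w^\lambda)\big|\le Cm\zeta .
\end{equation}

\paragraph{Proof of part (a).}
If $\Gamma$ exceeds a small absolute constant $c$, then \eqref{eq:main} is trivial. Otherwise $\frac98\lambda+C\Gamma\le\frac34$. Since $1/(1-y)\le1+4y$ on $[0,3/4]$, we get
\begin{equation}\label{eq:mass}
S\ge m/4,\qquad m/S\le1+C(\lambda+\Gamma).
\end{equation}
Let $\eta=1/\sqrt{Bn}$. Projection is nonexpansive, so for every $f\in\Fset$,
\[
\|f_{t+1}-f\|^2\le\|f_t-f\|^2-2\eta v_t\langle f-f_t,z_{i_t}\rangle+4\eta^2v_t^2 .
\]
Sum over $t$, use $\sum_tv_t^2\le6BS$, and maximize over $f$. This gives
\[
S\,\hat\ell_k(\hat w^\lambda)\le\sum_tv_t\langle f_t,z_{i_t}\rangle+\frac1{2\eta}+12\eta BS .
\]
By \eqref{eq:three} and \eqref{eq:mass},
\[
\ell_k(\hat w^\lambda)\le\frac mS\,U+C\zeta
\le\ell_k(u)+C(\lambda+\Gamma)\ell_k(u)+4\big(U-\ell_k(u)\big)+C\zeta .
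\]
Since $\Gamma\ell_k(u)\le2\Gamma$, this is \eqref{eq:main}.

\paragraph{Proof of part (b).}
Apply the argument above to every $\lambda$ in the grid, with $\delta$ replaced by $\delta/\lceil\log_2n\rceil$, and take a union bound. By \eqref{eq:three}, each run with $S\ge m/4$ has $|\ell_k-\hat\ell_k|\le C\zeta$. By \eqref{eq:mass}, each run with $\Gamma\le c$ has $S\ge m/4$, so $\ell_k(\hat w)\le\ell_k(\hat w^\lambda)+C\zeta$ for those runs. For the other runs the bound is trivial. Hence $\hat w$ satisfies \eqref{eq:main} for all $\lambda$ in the grid at once.

Take $u=w_*$ and write $\Lambda=\Lambda(w_*)$. The smallest grid point is at most $1/n$, which gives the second entry of the minimum in (b). For the first entry, suppose first that $\sqrt\Lambda\le2\En$. Then $\lambda=1/2$ gives $\lambda\Lambda+\En^2/\lambda\le4\En^2$. Otherwise, take the smallest grid point $\lambda\ge\En/\sqrt\Lambda$. It is at most $2\En/\sqrt\Lambda+1/n$, so $\lambda\Lambda+\En^2/\lambda\le3\En\sqrt\Lambda+4/n$. \qed

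\medskip
It remains to prove the following lemma. It says that we can pass between different averages at second-order cost, provided we give up part of the margin each time.

\begin{lem}\label{lem:transfer}
If $C_0$ is a large enough absolute constant, the following holds with probability at least $1-\delta/2$. For every set $I$ of at least $m$ consecutive entries of $i_1,\dots,i_n$, and all $M\in\{\hat A_I,A_I\}$, $V\in\Vset$, $f\in\Fset$ and $\theta\in[0,1/2]$,
\[
M[V\psi_{f,\theta}]\le A[V\psi_{f,\theta+1/8}]+\Gamma,
\qquad
A[V\psi_{f,\theta}]\le M[V\psi_{f,\theta+1/8}]+\Gamma,
\qquad
M[V]\ge1-\tfrac\lambda8-\Gamma .
\]
\end{lem}

\begin{proof}
Let $\mathcal G$ consist of the pair $(g,q)=(1,1)$ and all pairs $(\psi_{f,\theta},(\partial f)^2)$ with $f\in\Fset$ and $\theta\in[0,1]$. Every pair satisfies $g^2\le\frac94q$, $|g|\le3$ and $q\le4$. It suffices to prove
\begin{equation}\label{eq:sym}
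\big|M[Vg]-A[Vg]\big|\le\tfrac\lambda{16}\big(M[Vq]+A[Vq]\big)+\Gamma
\qquad\text{for all }(g,q)\in\mathcal G .
\end{equation}
Indeed, $g=\psi_{f,\theta+1/16}$ gives the first two claims, and $g=1$ with $A[V]=1$ gives the third. The left side of \eqref{eq:sym} is at most $15$ by \eqref{eq:V}, so we may assume $\zeta\le c$.

\emph{Independent selectors.}
Generate the ordering by sorting independent uniform variables $\tau_1,\dots,\tau_n\in[0,1]$. For an interval $J\subseteq[0,1]$ with rational endpoints and length $|J|\ge1/8$, put
\[
\xi_i=\one{\tau_i\in J}/|J|\le8,
\qquad
\tilde A_J[Vg]=\frac1n\sum_i\xi_iV_i\,g(x_i,x_i').
\]
The summands are independent, and $\E\tilde A_J[Vg]=A[Vg]$. Define
\[
Z=\sup_{J,\,V,\,(g,q),\,\pm}\Big\{\pm\big(\tilde A_J[Vg]-A[Vg]\big)-\tfrac\lambda{16}\big(\tilde A_J[Vq]+A[Vq]\big)\Big\}.
\]
Define $Z'$ in the same way, with $g(x_i,x_i')$ and $q(x_i,x_i')$ replaced by their means over $x_i'$. By separability, these suprema can be taken over countable sets. Jensen's inequality gives $\E Z'\le\E Z$.

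\emph{Symmetrization.}
By Jensen's inequality, replacing $A$ with an independent copy of $\tilde A_J$ can only increase $\E Z$. Exchanging the $i$th summand with its copy changes the sign of their difference and preserves their sum. Therefore
\[
\E Z\le\frac2n\,\E\sup\sum_iV_i\Big(\pm\sigma_i\xi_i\,g(x_i,x_i')-\tfrac\lambda{16}\xi_i\,q(x_i,x_i')\Big).
\]
Condition on all $(\tau_i,x_i')$, and let $T\subset\Rset^n$ be the set of vectors $y_i=\pm\xi_ig(x_i,x_i')$. This set is symmetric and contains $0$. Also $|y_i|\le24$ and $y_i^2\le18\,\xi_iq(x_i,x_i')$. Since $0\in T$ and $1/\bar W\le4$ for admissible $W$,
\begin{equation}\label{eq:offset}
\E Z\le\frac8n\,\E\sup_{W\text{ admissible},\,y\in T}\ \sum_iW(x_i)\Big(\sigma_iy_i-\frac\lambda{288}y_i^2\Big).
\end{equation}

\emph{The width of $T$.}
By \eqref{eq:psi}, each $g$ can be written as $g(x_i,x_i')=\langle h,\Psi_i\rangle$ in the space $\Rset\oplus\Hset\oplus\Hset^{\otimes2}\oplus\Hset^{\otimes2}$, where
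\[
\Psi_i=\big(1,\ z_i,\ z_i\otimes\phi(x_i),\ z_i\otimes\phi(x_i')\big)
\]
and $h$ is either $(1,0,0,0)$ or $(0,f,-\lambda(1-\theta)f\otimes f,-\lambda\theta f\otimes f)$. Here $\|\Psi_i\|\le4$ and $\|h\|\le2$. A sum over $\{i:\tau_i\in J\}$ is a difference of two partial sums along the ordering. By Doob's $L^2$ inequality, every $D\in\Rset^n$ therefore satisfies
\begin{equation}\label{eq:width}
\E_\sigma\sup_{y\in T}\sum_i\sigma_iD_iy_i
\le32\,\E_\sigma\max_{j\le n}\Big\|\sum_{l\le j}\sigma_{i_l}D_{i_l}\Psi_{i_l}\Big\|
\le256\|D\| .
\end{equation}

\emph{Two bounds on the mean.}
Lemma~\ref{lem:chain} below, applied to \eqref{eq:offset}, gives $\E Z\le C(\En^2/\lambda+\sqrt{B/n})$. Alternatively, drop the negative term in \eqref{eq:offset} and, as in \cite{mousavi20}, write
$Wy=\frac B4[(W/B+y)^2-(W/B-y)^2]$.
The square is $50$-Lipschitz on $[-25,25]$. The contraction inequality for Rademacher averages, and \eqref{eq:width} with $D=(1,\dots,1)$, then give $\E Z\le C(\Rhat+B/\sqrt n)$.

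\emph{Concentration.}
In both $Z$ and $Z'$, the $i$th summand ranges over an interval of length at most $50V_i$. By \eqref{eq:V}, $\frac1n\sum_iV_i^2\le4B$. The functional Hoeffding inequality shows that $\max\{Z,Z'\}\le\E Z+C\zeta$ with probability at least $1-\delta/4$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-\delta/4$, the fraction of the $\tau_i$ in every interval is within $C\zeta$ of its length. Each set $I$ in the lemma equals $\{i:\tau_i\in J\}$ for some interval $J$ with rational endpoints. As $|I|\ge n/4$ and $\zeta\le c$, we get $|J|\ge1/8$ and $|n|J|/|I|-1|\le C\zeta$. Now $\hat A_I=(n|J|/|I|)\tilde A_J$, while $|\tilde A_J[Vg]|\le24$ and $\tilde A_J[Vq]\le32$. Replacing $\tilde A_J$ by $\hat A_I$ thus costs at most $C\zeta$. The same argument with $Z'$ covers $A_I$. This proves \eqref{eq:sym}.
\end{proof}

\begin{lem}\label{lem:chain}
Let $T\subset\Rset^n$ be bounded, and suppose that $\E\sup_{y\in T}\sum_i\sigma_iD_iy_i\le K\|D\|$ for all $D\in\Rset^n$. Then, for every $\kappa>0$,
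\[
\E\sup_{W\text{ admissible},\,y\in T}\ \sum_iW(x_i)(\sigma_iy_i-\kappa y_i^2)\le\frac{2048\,n\En^2}\kappa+16K\sqrt{Bn}.
\]
\end{lem}

\begin{proof}
Fix $\alpha>0$. Put $\alpha_j=2^{-j}\sqrt B$, and let $j_*\ge0$ be the least integer with $\alpha_{j_*}\le4\alpha$. Operations on vectors are coordinatewise. For admissible $W$, let $G=(\sqrt{W(x_i)})_i$, so that $\|G\|\le2\sqrt n$.

We approximate $G$ from below. Set $G^0=0$. For $j\ge1$, take a center within $\alpha_j$ of $G$ in a fixed minimal $\alpha_j$-cover, subtract $\alpha_j$ from each coordinate, and let $G^j$ be the positive part. Then $0\le G^j\le G\le G^j+2\alpha_j$ for all $j\ge0$. Write
\[
G^2=\sum_{j=1}^{j_*}D^j+E,\qquad D^j=(G^j)^2-(G^{j-1})^2,\qquad E=G^2-(G^{j_*})^2 .
\]
We have $|D^j|\le8\alpha_jG$ and $0\le E\le16\alpha G$. As $W$ varies, $D^j$ takes at most $N(\alpha_j)^2$ values, each of norm at most $16\alpha_j\sqrt n$.

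Half of the negative term pays for the remainder:
\[
\sigma_iE_iy_i-\tfrac\kappa2G_i^2y_i^2\le16\alpha G_i|y_i|-\tfrac\kappa2G_i^2y_i^2\le128\alpha^2/\kappa .
\]
If $j_*\ge1$, split the other half among the levels in proportions $p_j>0$ with $\sum_jp_j=1$. With $\beta_j=\kappa p_j/(128\alpha_j^2)$,
\[
\sum_i\Big(\sigma_iD^j_iy_i-\frac{\kappa p_j}2G_i^2y_i^2\Big)\le\langle\sigma,D^jy\rangle-\beta_j\|D^jy\|^2 .
\]
Apply Lemma~\ref{lem:wills} below to the sets $\{D^jy:y\in T\}$, one for each value of $D^j$. The expected supremum at level $j$ is at most
\[
16K\alpha_j\sqrt n+\frac{512\,e_j^2}{\kappa p_j},
\qquad e_j:=\alpha_j\sqrt{\log N(\alpha_j)} .
\]
The infimum of $\sum_je_j^2/p_j$ over the proportions is $(\sum_je_j)^2$. Moreover, $e_j\le2\int_{\alpha_{j+1}}^{\alpha_j}\sqrt{\log N(r)}\,dr$, and $\alpha_{j_*+1}>\alpha$ when $j_*\ge1$. Since $\sum_{j\ge1}\alpha_j=\sqrt B$, the total is at most
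\[
\frac{128n\alpha^2}\kappa+\frac{2048}\kappa\Big(\int_\alpha^\infty\sqrt{\log N(r)}\,dr\Big)^2+16K\sqrt{Bn}.
\]
Taking the infimum over $\alpha$ completes the proof.
\end{proof}

The last lemma is a version for random signs of the McMullen--Vitale bound on the Wills functional \cite{mcmullen91,vitale96}; see \cite{kanade22} for related exponential bounds on offset processes. We include a proof.

\begin{lem}\label{lem:wills}
For nonempty bounded sets $T_1,\dots,T_p\subset\Rset^n$ and $\beta>0$,
\[
\E\max_{l\le p}\sup_{y\in T_l}\big(\langle\sigma,y\rangle-\beta\|y\|^2\big)\le\max_{l\le p}\E\sup_{y\in T_l}\langle\sigma,y\rangle+\frac{2\log p}\beta .
\]
\end{lem}

\begin{proof}
We show that every nonempty bounded $T$ satisfies
\begin{equation}\label{eq:wills}
\log\E\exp\sup_{y\in T}\big(\langle\sigma,y\rangle-2\|y\|^2\big)\le\E\sup_{y\in T}\langle\sigma,y\rangle .
\end{equation}
The lemma follows by applying \eqref{eq:wills} to each set $\frac\beta2T_l$ and using $\E\max_lX_l\le\log\sum_l\E e^{X_l}$.

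First consider one sign $\sigma$ and a bounded family of real pairs $(a,y)$. We claim that
\begin{equation}\label{eq:onedim}
\log\E\exp\sup(a+\sigma y-2y^2)\le\E\sup(a+\sigma y).
\end{equation}
After shifting $a$, and negating $y$ if necessary, we may assume $\sup(a+y)=b\ge0$ and $\sup(a-y)=-b$. The right side is then zero. For $\sigma=-1$, the supremum on the left is at most $-b$. For $\sigma=1$, it is at most $\max_{y\in\Rset}(\min\{b,2y-b\}-2y^2)$, and this maximum is attained at some $y\in[0,b]$. For that $y$,
\[
e^{2y-b-2y^2}+e^{-b}\le e^{y-2y^2}+e^{-y}\le2 .
\]
To check the last step, note that both terms are at most $1$ if $y\ge1/2$. If $y\le1/2$, then $e^{y-2y^2}\le1+(y-2y^2)+y^2$ and $e^{-y}\le1-y+y^2/2$. This proves \eqref{eq:onedim}.

Now let $Y_j=\sup_{y\in T}(\langle\sigma,y\rangle-2\sum_{i>j}y_i^2)$. Convexity of the log-sum-exp function, followed by \eqref{eq:onedim}, gives
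\[
\log\E_{\sigma_j}\exp\big(\E_{\sigma_{<j}}Y_{j-1}\big)\le\E_{\sigma_{<j}}\log\E_{\sigma_j}e^{Y_{j-1}}\le\E_{\sigma_{\le j}}Y_j .
\]
Hence $\log\E_{\sigma_{>j}}\exp(\E_{\sigma_{\le j}}Y_j)$ is nondecreasing in $j$. Its values at $j=0$ and $j=n$ are the two sides of \eqref{eq:wills}.
\end{proof}

\section{Proof of Corollary~\ref{cor:iid}}

We may assume $\zeta=\zeta(\delta)\le c$. Let $\bar F=\frac1n\sum_iF(x_i)$ and $u_i=F(x_i)/(n\bar F)$. We have $F\le B$ and $\E_\mu F^2\le B$. Apply Bernstein's inequality to $F(x_i)$, to $F(x_i)(\phi-\Ppi\phi)(x_i)$, and to the corresponding vectors for $k^2$. With probability at least $1-\delta/3$,
\[
|\bar F-1|\le C\zeta,\qquad\ell_k(u)\le L_k(d)+C\zeta,\qquad\ell_{k^2}(u)\le L_{k^2}(d)+C\zeta .
\]
If $F\in\Wset$, then $F$ is admissible and $H(u)=0$. Theorem~\ref{thm:main}(a), applied conditionally on the $x_i$ at level $\delta/3$, gives part (a).

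For part (b), we have $L_k(d)=L_{k^2}(d)=0$. Fix $W\in\Wset$ for which $h^2:=\E_\mu(\sqrt W-\sqrt F)^2$ is within $\zeta^2$ of the infimum. We may assume $h\le c$. The variable $(\sqrt W-\sqrt F)^2$ lies in $[0,B]$. By Bernstein's inequality, its sample mean $\hat h^2$ is at most $2h^2+C\zeta^2$ with probability at least $1-\delta/3$. Since $|\sqrt{\bar W}-\sqrt{\bar F}|\le\hat h$, the function $W$ is admissible. The inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$ gives $H(u)\le2\hat h/\sqrt{\bar F}$. Now apply Theorem~\ref{thm:main}(a) with $\lambda=1/2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

For the upper bound, use Corollary~\ref{cor:iid}(a) with $\lambda=\min\{1/2,\epsilon/\sqrt L\}$, read as $1/2$ if $L=0$. The estimator does not depend on $\delta$, so integrating the tail bound gives the claim.

For the lower bound, it suffices to treat each term separately. All our examples are finite Markov chains, with one action and zero rewards. They contain a set of states $[N]$, where $N$ is as large as we wish. We use two facts. First, if all $\sqrt W$ lie within $\epsilon$ of one function in the supremum norm, then $\En\le\epsilon$. Second, if $k(x,y)=\varphi(x)\varphi(y)$, then $\ell_k(w)=|\sum_iw_i(\varphi-\Ppi\varphi)(x_i)|$.

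\paragraph{The term $\sqrt{B/n}$.}
The states are $[N]\cup\{o\}$, and every state moves to a uniform element of $[N]$. Let $\mu$ put mass $1/B$ uniformly on $[N]$ and the rest on $o$. Let $k(x,y)=\one{x=y}$, and let $\Wset$ contain only the stationary ratio $B\one{x\in[N]}$. If $n_1$ sample points lie in $[N]$, then $d_w$ has at most $1+n_1$ atoms. Hence $\ell_k(w)\ge(1+n_1)^{-1/2}-N^{-1/2}$. By Jensen's inequality and $B\le n$, we get $\E\ell_k(w)\ge\sqrt{B/(2n)}-N^{-1/2}$.

\paragraph{Hidden types.}
In the remaining examples, each state in $[N]$ has one of two types, in prescribed proportions. We average over a uniformly random relabeling of $[N]$, under which $k$, $\Wset$ and $\mu$ are invariant. The data contain at most $n$ states from $[N]$, and each draw equals any given state with probability at most $16/N$. These states are therefore distinct, except with probability $O(n^2/N)$. When they are distinct, their labels form a uniform tuple of distinct elements, independent of the types and of the rest of the data.

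So, up to total variation $O(n^2/N)$, we may treat the labels as uninformative. The conditional law of the type of $x_i$, given the data, then depends only on $x_i'$. Losses are bounded, so this changes each expectation below by $O(n^2/N)$, which is negligible for large $N$.

\paragraph{The term $\epsilon^2$.}
The states are $[N]\cup\{o,o'\}$. Let $\varphi(o)=1$, $\varphi(o')=-1$, and $\varphi=0$ on $[N]$. One sixteenth of $[N]$ is \emph{good}, and the rest is \emph{bad}. With $p=\epsilon^2/32$, the transitions are as follows.
\begin{itemize}
\item State $o$ moves to a uniform good state with probability $p$, and otherwise stays put.
\item Good states and $o'$ move to $o$.
\item Bad states move to $o'$ with probability $3/4$, and otherwise to $o$.
\end{itemize}
Let $\mu$ put mass $1/2$ on $o$ and mass $1/2$ uniformly on $[N]$. The stationary ratio equals $2/(1+p)$ at $o$, equals $32p/(1+p)\le\epsilon^2$ on good states, and vanishes elsewhere. Let $\Wset$ contain these ratios for all choices of the good set. Then $\En\le\epsilon$.

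The function $\varphi-\Ppi\varphi$ equals $p$ at $o$, equals $-1$ on good states, and equals $1/2$ on bad states. Given its successor, a sampled state in $[N]$ is good with probability at most $\frac{1/16}{1/16+15/64}<\frac14$. Its conditional mean of $\varphi-\Ppi\varphi$ is thus at least $1/8\ge p$. Every sample point therefore has conditional mean at least $p$, and $\E\ell_k(w)\ge p$.

\paragraph{The term $\epsilon\sqrt L$.}
Assume $L>0$. The states are $[N]$ and two further states $o_+,o_-$. Let $\varphi(o_\pm)=\pm\sqrt L$, and $\varphi=0$ on $[N]$. Fix a rational $\nu\in[\epsilon/8,\epsilon/6]$. The types are signs $\chi(x)$ whose average over $[N]$ is $\nu$. There is also an unknown parameter $\theta\in\{1/2,1\}$.

From $x\in[N]$, the chain moves to $o_y$. With probability $\theta$ the sign $y$ equals $\chi(x)$, and otherwise it is an independent sign with mean $\nu$. Its mean is thus $b(x)=\theta\chi(x)+(1-\theta)\nu$. Put
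\[
F(x)=1-\frac{\nu(\chi(x)-\nu)}{\theta(1-\nu^2)}\quad(x\in[N]),\qquad F(o_\pm)=1 .
\]
Over $[N]$, the average of $F$ is $1$ and the average of $Fb$ is $0$. Also $|F-1|\le2\nu/(1-\nu)\le\epsilon/2$. From $o_\pm$, the chain moves to $x\in[N]$ with probability $F(x)/N$. Take the convex model
\[
\Wset=\big\{W:\ |W-1|\le\epsilon/2\text{ on }[N],\ \ W(o_\pm)=1\big\},
\]
for which $\En\le\epsilon$. Let $\mu$ be uniform on $[N]$. The distribution $d=F\mu$ has $L_k(d)=0$ and $L_{k^2}(d)=L$, so the problem lies in $\mathfrak P(B,\epsilon,L)$.

The observed signs $y_i$ are i.i.d.\ with mean $\nu$ for both values of $\theta$. Hence $Y=\E\sum_iw_iy_i$ does not depend on $\theta$. The pair $(\chi(x_i),y_i)$ is exchangeable, so $\E[\chi(x_i)|y_i]=\theta y_i+(1-\theta)\nu$. It follows that
\begin{equation}\label{eq:posterior}
\E[b(x_i)\mid\text{data}]=\theta^2y_i+(1-\theta^2)\nu .
\end{equation}
Thus $X_\theta:=\E\sum_iw_ib(x_i)=\theta^2Y+(1-\theta^2)\nu$, and $4X_{1/2}-X_1=3\nu$. For one value of $\theta$ we have $|X_\theta|\ge3\nu/5$, and then $\E\ell_k(w)\ge\frac3{40}\epsilon\sqrt L$. This proves part (a).

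\paragraph{Proof of part (b).}
Use the last chain and model with $\varphi(o_\pm)=\pm1$. Now let $\mu$ put mass $1/2$ uniformly on $[N]$ and mass $1/4$ on each of $o_\pm$. Then $F\mu$ is the stationary distribution, so the problem lies in $\mathfrak P(2,\epsilon,0)$. With uninformative labels, the law of the data again does not depend on $\theta$.

Suppose $w_i\propto W(x_i)$ with $W\in\Wset$, so that $1/2\le W\le3/2$. Let $n_\pm$ count the sample points at $o_\pm$. Define
\[
Y=\E\sum_{i:\,x_i\in[N]}w_iy_i,
\qquad
\omega=\E\sum_{i:\,x_i\in[N]}w_i,
\qquad
\beta=\E\sum_{i:\,x_i\notin[N]}w_i\varphi(x_i).
\]
None of these depends on $\theta$. Each weight is at least $1/(3n)$, so $\omega\ge1/6$. Because $W(o_+)=W(o_-)=1$, we have $|\beta|\le2\E|n_+-n_-|/n\le2/\sqrt n$. By \eqref{eq:posterior},
\[
X_\theta:=\E\sum_iw_i(\Ppi\varphi-\varphi)(x_i)=\theta^2Y+(1-\theta^2)\nu\omega-\beta .
\]
Hence $4X_{1/2}-X_1=3\nu\omega-3\beta\ge\epsilon/16-6/\sqrt n$. For one value of $\theta$, we get $\E\ell_k(w)\ge|X_\theta|\ge\epsilon/80-2/\sqrt n$. Taking $N$ large enough proves the claim. \qed

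\section{Entropy and Rademacher Complexity}\label{app:rad}

We verify Remark~\ref{rem:rad} by the standard argument used in \cite{srebro10}. Suppose $\{\sqrt W:W\in\Wset\}$ shatters $q\le n$ points with margin $r/4$. Repeat each point $\lfloor n/q\rfloor$ times and complete the sample arbitrarily. Khintchine's inequality gives $n\Rbar\ge r\sqrt{nq}/8$. For $r>8\Rbar$, the fat-shattering dimension $q$ at scale $r/4$ is therefore at most $64n\Rbar^2/r^2<n$.

If $q=0$ or $r\ge\sqrt B$, then $N(r)=1$. Otherwise, \cite[Theorem~12.8]{anthony99} gives
\[
N(r)\le2\,(4nB/r^2)^{\,q\log_2(4e\sqrt B\,n/(qr))}.
\]
For $r\ge\alpha:=8\Rbar+\sqrt{B/n}$, it follows that $\sqrt{\log N(r)}\le C\sqrt n\,\Rbar\log(n)/r$. Integrating over $\alpha\le r\le\sqrt B$ gives $\En\le\alpha+C\Rbar\log^2n$.

\section{Pseudo-Code of Algorithm}\label{app:code}

Algorithm~\ref{alg:tilt} summarizes the data-driven estimator of Section~\ref{sec:est}.

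\begin{algorithm}[h]
\caption{Tilted black-box estimator}\label{alg:tilt}
\textbf{Inputs:} transitions $(s_i,a_i,r_i,s_i')_{i\le n}$, target policy $\pi$, kernel $k$, model $\Wset$ with bound $B$.
\begin{algorithmic}[1]
\STATE Draw $a_i'\sim\pi(\cdot|s_i')$, shuffle the data, and set $m=\lfloor n/3\rfloor$.
\FOR{$\lambda=2^{-1},\dots,2^{-\lceil\log_2n\rceil}$}
\STATE Set $f_{m+1}=0$ and run \eqref{eq:response}--\eqref{eq:update} for $t=m+1,\dots,2m$.
\STATE If $\sum_tv_t\ge m/4$, keep the normalized weights $\hat w^\lambda$.
\ENDFOR
\STATE Let $\hat w$ minimize $\hat\ell_k$ among the kept weights, or be uniform if none were kept.
\RETURN $\hat w$ and $\hat\rho_\pi=\sum_i\hat w_ir_i$.
\end{algorithmic}
\end{algorithm}

\end{document}
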